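\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DReg}{\operatorname{D-Regret}}

\title{Discounted Online Convex Optimization with Private Clocks:\\
The Eluder Dimension Characterizes Uniform Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discounted regret judges an online learner mainly on its recent past, and a single algorithm is known to control it for a whole interval of discount factors. This result assumes that all forgetting happens on one clock. When a learner serves many users, tasks or subpopulations, each of them may instead discount over its own rounds. When can such performance measures be controlled simultaneously, and at what price? We give matching upper and lower bounds. Consider any class of groups, finite or infinite, that includes the whole population, and let $k$ be its eluder dimension. The best regret bound of the form $K/\sqrt{1-\lambda}$ that holds at all times, for all groups and for all $\lambda\le 1-1/n$ has
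\[
K=\Theta\Big(\sqrt{k\log(1+n/k)}\Big).
\]
For strongly convex losses and $k\ge2$, the optimal regret is $\Theta(k\log(1+n/k))$, whether or not the discount factor is known. In particular, $N$ disjoint groups cost a factor polynomial in $N$, although they cost only a logarithmic factor without discounting. The algorithm taxes the weights of awake experts, and a Sauer-type recursion bounds its total weight forever. The lower bound follows from the curvature of the support function of the set of reachable regrets.
\end{abstract}

\section{Introduction}
In online convex optimization (OCO), a learner picks a decision $\w_t$ from a convex set $\W\subseteq\R^d$ in each round $t$, and then pays $f_t(\w_t)$ for a convex function $f_t$ selected by the environment \citep{hazan16}. Static regret compares the total payment with that of the best fixed decision, counting all rounds equally. In a changing environment it is more informative to let old rounds fade, which leads to the $\lambda$-discounted regret \citep{freund08}
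\begin{equation}\label{eq:global}
\sum_{t=1}^T\lambda^{T-t}f_t(\w_t)-\min_{\w\in\W}\sum_{t=1}^T\lambda^{T-t}f_t(\w).
\end{equation}
For a given $\lambda$, online gradient descent (OGD) keeps \eqref{eq:global} at $O(1/\sqrt{1-\lambda})$ forever. \citet{zhang24} allowed the discount factor to vary with time, and left open how to proceed when it is not given. \citet{yang25} then showed that smoothed OGD (SOGD) attains $O(\sqrt{\log T/(1-\lambda)})$ for a continuum of factors at once. They also identified the obstacle: the experts to be combined are evaluated by different performance measures.

Their measures differ in one number, and all of them age on the same clock. A learner that serves several users, tasks or subpopulations faces a wider variety. A user who visits once a month cares about her last few visits, however many rounds the learner has played in between. To model this, let the learner see a context $z_t\in\Z$ before choosing $\w_t$, and let $\CC$ be a class of subsets of $\Z$, called \emph{groups}. Group $S$ is \emph{active} in round $t$ if $z_t\in S$. If $t_1<\dots<t_{T_S}$ are its active rounds up to time $T$, define
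\begin{equation}\label{eq:private}
\DReg(T,S,\lambda)=\sum_{j=1}^{T_S}\lambda^{T_S-j}f_{t_j}(\w_{t_j})-\min_{\w\in\W}\sum_{j=1}^{T_S}\lambda^{T_S-j}f_{t_j}(\w).
\end{equation}
Each group thus has a \emph{private clock}: its discount factor is $\lambda$ when it is active and $1$ otherwise. For $S=\Z$ we recover \eqref{eq:global}. This paper determines \emph{for which classes all these measures can be controlled by a bound that does not deteriorate with time, and what the best such bound is}.

\subsection{Technical Challenge}
SOGD arranges its experts in a chain by decreasing discount factor. This works because its combiner does almost no harm to a measure that forgets more slowly than the combiner itself \citep[Theorem~2]{yang25}. Private clocks have no such order, since the environment decides in every round which groups forget.

For $N$ groups, one can instead use one sleeping expert for each group and starting time, and obtain $O(\sqrt{\log(NT)/(1-\lambda)})$. This bound eventually becomes vacuous, because \eqref{eq:private} is $O(1/(1-\lambda))$ for every algorithm. With one clock, periodic restarts remove the dependence on $T$. With private clocks there may never be a safe time to restart, because an inactive group keeps its regret for arbitrarily long. The environment can exploit this by storing regret in inactive groups and bringing them back later.

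\subsection{Our Solution and Contributions}
We show that the problem is governed by the \emph{eluder dimension} $k$ of $\CC$, a parameter best known from bandits and reinforcement learning. Let $n$ be the longest effective window $1/(1-\lambda)$ of interest, and put $L=k\log(1+n/k)$. Omitting the scale of the losses, our results are as follows.
\begin{itemize}
\item An algorithm that we call Taxed Prod has regret $O(\sqrt{L/(1-\lambda)})$ for all $T$, all $S\in\CC$ and all $\lambda\le1-1/n$ (Theorem~\ref{thm:upper}). The rate of \citet{yang25} is the case $k=1$, $n=T$.
\item This is optimal up to a universal constant for \emph{every} class containing $\Z$ and every $n\ge2$ (Theorems~\ref{thm:lower} and \ref{thm:main}). If $k=\infty$, no algorithm improves on the trivial bound by more than a constant factor, even when $\lambda$ is known.
\item For strongly convex losses and $k\ge2$, the optimal regret is $\Theta(L)$ (Theorem~\ref{thm:sc}).
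\item Without discounting, regret sublinear in each group's own number of rounds is possible exactly when $k<\infty$ (Theorem~\ref{thm:static}).
\end{itemize}
The algorithm never restarts and never normalizes its weights. In each round it adds one unit of weight and removes a fraction $\gamma$ of the awake weight. We prove that the total weight then stays below $\gamma^{-k}$, and this number takes the place of $T$ in the regret bound. For the lower bound, we maximize a weighted sum of the groups' regrets over all histories. The maximum is convex in the weight of the whole population, and each element of an eluder sequence forces its slope to increase.

\paragraph{Clarification} Several ingredients are borrowed. We use the Prod update with several learning rates \citep{cms07,gaillard14}, start fresh experts over time \citep{hazan07,daniely15}, and enumerate membership patterns in the spirit of \citet{bendavid09}. We pass from intervals to discounts by summation by parts \citep{cgls12,yang26}, and exploit strong convexity through a second-order bound as in \citet{zhang22b}. The contributions are the characterization and the two lemmas behind it, Lemmas~\ref{lem:support} and \ref{lem:mass}. Two limitations remain. For infinite classes the algorithm is not computationally efficient. For convex losses and one \emph{known} discount factor, our bounds for a general class differ by a factor of order $\sqrt{\log(2+n/k)}$.

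\paragraph{Organization} Section~\ref{sec:pre} gives definitions and earlier work. Section~\ref{sec:main} states the results, Section~\ref{sec:ana} proves them, and Section~\ref{sec:con} concludes.

\section{Preliminaries and Related Works}\label{sec:pre}
We first fix the assumptions and define the eluder dimension, and then review the two lines of work that meet in this paper.

\subsection{Preliminaries}
\begin{ass}\label{a:convex}
Every $f_t$ is convex on $\W$.
\end{ass}
\begin{ass}
$\|\nabla f_t(\w)\|\le G$ for all $\w\in\W$ and all $t$.
\end{ass}
\begin{ass}
$\W$ is compact and convex, with diameter $D>0$.
\end{ass}
\begin{ass}\label{a:pop}
The whole population is a group: $\Z\in\CC$.
\end{ass}
Assumption~\ref{a:pop} says that the usual discounted regret \eqref{eq:global} is among the measures to be controlled. Section~\ref{sec:ext} treats classes without it. Note that the regret in a single round is at most $GD$.

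An \emph{eluder sequence} of length $\kappa$ is a list $(\zeta_1,S_1),\dots,(\zeta_\kappa,S_\kappa)$ in $\Z\times\CC$ such that
\begin{equation}\label{eq:eluder}
\zeta_j\in S_j\quad\text{for all }j,\qquad \zeta_i\notin S_j\quad\text{for all }i<j.
\end{equation}
The \emph{eluder dimension} $k\ge1$ of $\CC$ is the supremum of these lengths. It is the combinatorial version \citep{li22} of the notion of \citet{russo13}, taken relative to the empty set. Here are three examples.
\begin{itemize}
\item Any class of $N$ groups has $k\le N$.
\item A partition of $\Z$ into $N$ nonempty groups, together with $\Z$, has $k=N$. Its VC and Littlestone dimensions are at most $2$.
\item On $\Z=\R^p\setminus\{0\}$, the groups $\{z:\langle v,z\rangle\ne0\}$ for $v\in\R^p$, together with $\Z$, have $k=p$. Indeed, the contexts of an eluder sequence are linearly independent, and the standard basis gives such a sequence.
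\end{itemize}

Logarithms are natural. Throughout, $n\ge2$ is a real number and
\[
L=k\log(1+n/k),\qquad\text{with } L=n \text{ if } k=\infty .
\]
Since $L$ increases with $k$ and $\log(1+x)\le x/\sqrt{1+x}$ for $x\ge0$, for finite $k$ we have
\begin{equation}\label{eq:L}
1<\log(1+n)\le L\le n,\qquad L\ge\min\{k,n\}\log2,\qquad k\log(n/L)\ge L/2 .
\end{equation}

We use two standard bounds for projected OGD on $\ell$ rounds \citep[Theorems~3.1 and 3.3]{hazan16}. With step size $D/(G\sqrt j)$ in its $j$-th round, its static regret is at most $\frac32GD\sqrt\ell$. For $\mu$-strongly convex losses and step size $1/(\mu j)$, it is at most $\frac{G^2}{2\mu}(1+\log\ell)$.

\subsection{Discounted Online Learning}
General discount sequences are discussed by \citet[Section~2.11]{cbl06}, and exponential discounting for experts by \citet{freund08}. \citet{kp10} introduced the Discounted-Normal-Predictor and obtained guarantees at many time scales. \citet{zhang22a} built SOGD on it, and \citet{yang25} proved the uniform discounted regret of SOGD. \citet{yang26} showed that strongly adaptive algorithms give the same rate, and obtained bounds proportional to $\log T$ for strongly convex losses.

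As for lower bounds, \citet{ap13}, following \citet{cover65}, derive one-round inequalities for the payoff of discounted bit prediction. Our lower bound also starts from a one-round inequality. \citet{aggarwal26} proves a logarithmic price for interval regret by a testing argument. All these works have a single clock.

\subsection{Sleeping Experts and Multi-group Learning}
Regret on subsequences is the subject of sleeping experts and time-selection functions \citep{freund97,blum07}. \citet{blum20} and \citet{acharya24} use these tools to obtain undiscounted regret of order $\sqrt{T_S}$ on each of $N$ overlapping groups, at an overhead logarithmic in $N$. Sleeping experts also give interval guarantees, with an additional $\log T$ \citep{luo15}. For infinite classes and smoothed contexts, \citet{deng24} bound the regret by the VC dimension and the global horizon $T$. We are not aware of an earlier characterization of the classes that allow bounds independent of $T$. Our bound on the total weight resembles stability results in adversarial queueing, where a potential is bounded by induction on the number of queues \citep{andrews07}.

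\section{Main Results}\label{sec:main}
We present the algorithm and its guarantee, then the matching lower bound, and finally the results for strongly convex losses and for undiscounted regret.

\subsection{Taxed Prod for Private Clocks}
Algorithm~\ref{alg} maintains a pool of experts. Expert $e$ has a \emph{version space} $V_e\subseteq\CC$, a rate $\eta_e$, a weight $u_e$, and its own instance of a deterministic base algorithm $\A$. The groups in $V_e$ have been active in the same rounds since the expert was created, and its instance has been run on exactly those rounds. When a context separates these groups, the expert splits in two, and both copies inherit the rate and the state of the instance.

\begin{algorithm}[t]
\caption{Taxed Prod}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Tax rate $\gamma\in(0,1)$, finite set of rates $\HH\subset(0,1/2]$, base algorithm $\A$
\STATE Start with no experts
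\FOR{$t=1,2,\ldots$}
\STATE Receive $z_t$, and let $\CC_t=\{S\in\CC:z_t\in S\}$
\STATE \textbf{Split:} whenever $V_e\cap\CC_t$ and $V_e\setminus\CC_t$ are both nonempty, replace $e$ by two copies with these version spaces, and with weights $(1-\gamma)u_e$ and $\gamma u_e$ respectively
\STATE \textbf{Create:} for each $\eta\in\HH$, add an expert with version space $\CC_t$, rate $\eta$, weight $1/|\HH|$ and a fresh instance of $\A$
\STATE Call $e$ awake if $V_e\subseteq\CC_t$, and let $\vv_{t,e}$ be the decision of its instance
\STATE Output $\w_t=\sum_{e\text{ awake}}\eta_eu_e\vv_{t,e}\big/\sum_{e\text{ awake}}\eta_eu_e$, and receive $f_t$
\STATE For each awake $e$, pass $f_t$ to its instance and let $r_{t,e}=\langle\nabla f_t(\w_t),\w_t-\vv_{t,e}\rangle/(GD)$
\STATE \textbf{Update and tax:} for each awake $e$, set $u_e\leftarrow(1-\gamma)(1+\eta_er_{t,e})u_e$
\ENDFOR
\end{algorithmic}
\end{algorithm}

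An expert pays the tax only when it is awake. The cost to a group is therefore proportional to the time on its own clock.

\begin{thm}\label{thm:upper}
Suppose Assumptions~\ref{a:convex}--\ref{a:pop} hold and the eluder dimension is at most $k<\infty$. Run Algorithm~\ref{alg} with $\gamma=k/(n+k)$, $\HH=\{2^{-j}:j=1,\dots,\lceil\log_2n\rceil\}$, and OGD with step sizes $D/(G\sqrt j)$ as $\A$. Then for all $T\ge1$, $S\in\CC$ and $\lambda\in[0,1-1/n]$,
\[
\DReg(T,S,\lambda)\le16\,GD\sqrt{\frac{L}{1-\lambda}} .
\]
More generally, for any $\w\in\W$ and any weights $0\le\omega_1\le\dots\le\omega_{T_S}\le1$ with sum $m\le n$,
\begin{equation}\label{eq:weighted}
\sum_{j=1}^{T_S}\omega_j\big(f_{t_j}(\w_{t_j})-f_{t_j}(\w)\big)\le16\,GD\sqrt{Lm}.
\end{equation}
\end{thm}

\paragraph{Remark:} The bound involves neither $T$ nor the number of groups. By \eqref{eq:weighted}, each group may also use a sliding window, a general nonincreasing discount sequence, or time-varying discount factors in $[0,1]$, and may choose them in hindsight. For a class of $N$ groups, Section~\ref{sec:ext} gives a variant that takes only $\lceil\log_2n\rceil$ OGD steps per active group in each round, with $L+\log N$ in place of $L$.

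\subsection{The Optimal Uniform Discounted Regret}
The next theorem applies to every class, and uses at most two discount factors.

\begin{thm}\label{thm:lower}
Suppose Assumptions~\ref{a:convex}--\ref{a:pop} hold. Let $m\in[1,n]$, let $\kappa\le k$ be a positive integer, and put
\[
K_0=\frac1{100}\min\Big\{\sqrt m,\ \sqrt{\kappa\log(4n/m)}\Big\}.
\]
For every algorithm, possibly randomized, there are a fixed sequence of $T\le\lceil100\,n^{3/2}(4n/m)^\kappa\rceil$ contexts and linear losses, a group $S\in\CC$, and $\lambda\in\{1-1/m,1-1/n\}$ such that
\[
\E\big[\DReg(T,S,\lambda)\big]>\frac{K_0\,GD}{\sqrt{1-\lambda}} .
\]
\end{thm}

Let $K(\CC,n)$ be the infimum of all $K$ for which some algorithm guarantees $\DReg(T,S,\lambda)\le KGD/\sqrt{1-\lambda}$ on every sequence, for all $T\ge1$, $S\in\CC$ and $\lambda\in[0,1-1/n]$.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{a:convex}--\ref{a:pop}, every class $\CC$ and every $n\ge2$ satisfy
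\[
\frac1{150}\sqrt L\ \le\ K(\CC,n)\ \le\ 16\sqrt L .
\]
\end{thm}

\paragraph{Remark:} With $m=n$, Theorem~\ref{thm:lower} concerns the single known factor $\lambda=1-1/n$, and gives regret $\Omega(GD\min\{n,\sqrt{kn}\})$. Consider a partition into $N\le n$ groups. A separate OGD for each part, with step size $(D/G)\sqrt{N/n}$, has regret at most $GD\sqrt{Nn}$ (Section~\ref{sec:ext}). So in the worst case no aggregation scheme improves on this by more than a constant factor. Theorem~\ref{thm:main} shows that not knowing $\lambda$ multiplies this price by $\Theta(\sqrt{\log(1+n/N)})$.

\paragraph{Remark:} The lower bound also applies to a finite horizon $T$, when the guarantee is required in every round up to $T$. For a partition into $N$ groups and $T\ge10^4n^3$, take $m=n$ and $\kappa=\min\{N,\lfloor\frac12\log_4T\rfloor\}$. The regret is then $\Omega(GD\sqrt{n\min\{n,N,\log T\}})$. Hence the $\log T$ in the sleeping-experts bound is needed even for a known discount factor. For $\kappa=1$, $n=T^{1/3}$ and $m\in[\log T,T^{1/4}]$, the theorem shows that the factor $\sqrt{\log T}$ of \citet{yang25} is needed for large $T$.

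\subsection{Strongly Convex Losses and Undiscounted Regret}
For strongly convex losses the regret is of order $L$, and knowing the discount factor does not change this order. Note that $k\ge2$ as soon as $\CC$ contains a group other than $\Z$ and $\emptyset$.

\begin{thm}\label{thm:sc}
Suppose Assumptions~\ref{a:convex}--\ref{a:pop} hold, $k<\infty$, and the losses are $\mu$-strongly convex. Algorithm~\ref{alg} with $\gamma=k/(n+k)$, $\HH=\{\mu D/(4G)\}$, and OGD with step sizes $1/(\mu j)$ satisfies
\[
\DReg(T,S,\lambda)\le21\,G^2L/\mu\qquad\text{for all }T\ge1,\ S\in\CC,\ \lambda\in[0,1-1/n].
\]
Conversely, let $k\ge2$, $\W=[0,1]$, $G=1.01$ and $\mu=0.02$. For every algorithm, possibly randomized, there are a fixed sequence, a time $T$ and a group $S$ with $\E[\DReg(T,S,1-1/n)]>L/100$.
\end{thm}

Finally, $\lambda=1$ in \eqref{eq:private} gives the standard multi-group regret. For finite classes it can be bounded in terms of $T_S$ alone. The same dimension decides which infinite classes allow this.

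\begin{thm}\label{thm:static}
Under Assumptions~\ref{a:convex}--\ref{a:pop}, there exist an algorithm and a function $R(m)=o(m)$ such that $\DReg(T,S,1)\le R(T_S)$ for all sequences, all $T$ and all $S\in\CC$ if and only if $k<\infty$. In that case one can take $R(m)=O(GD\sqrt{km\log(2m)})$.
\end{thm}

\section{Analysis}\label{sec:ana}
We prove the theorems first and the supporting lemmas afterwards.

\subsection{Proof of Theorem~\ref{thm:upper}}
A \emph{run} of a group $S$ is a nonempty set of the form $I=\{t\in[r,s]:z_t\in S\}$. The following lemma bounds the meta-regret on every run.

\begin{lem}\label{lem:meta}
Let $\gamma=k/(n+k)$, and let $I$ be a run of a group $S\in\CC$. Let $(\vv_t)_{t\in I}$ be the decisions of a fresh instance of $\A$ on the losses $(f_t)_{t\in I}$, and let $r_t=\langle\nabla f_t(\w_t),\w_t-\vv_t\rangle/(GD)\in[-1,1]$. For every $\eta\in\HH$, Algorithm~\ref{alg} satisfies
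\[
\sum_{t\in I}\big(r_t-\eta r_t^2\big)\le\frac1\eta\Big(2L+\log|\HH|+\frac{2k|I|}{n}\Big).
\]
\end{lem}

To pass from runs to weights, fix $T$, $S$ and $\w$. Suppose the regret against $\w$ on every run $I$ of $S$ is at most $a+b|I|$, where $a,b\ge0$. With $\omega_0=0$, summation by parts gives
\begin{equation}\label{eq:abel}
\sum_{j=1}^{T_S}\omega_j\big(f_{t_j}(\w_{t_j})-f_{t_j}(\w)\big)
=\sum_{j=1}^{T_S}(\omega_j-\omega_{j-1})\sum_{i=j}^{T_S}\big(f_{t_i}(\w_{t_i})-f_{t_i}(\w)\big)\le a+bm .
\end{equation}

If $m<4L$, the left side of \eqref{eq:weighted} is at most $GDm\le2GD\sqrt{Lm}$. So assume $4L\le m\le n$. Then \eqref{eq:L} forces $k<n$, and hence $2k\le2L/\log2\le3L$. Let $\eta$ be the power of two in $(\frac12\sqrt{L/m},\sqrt{L/m}]$. It lies between $1/n$ and $1/2$, so $\eta\in\HH$. Also $\log|\HH|\le\log(1+n)\le L$.

By convexity, $f_t(\w_t)-f_t(\vv_t)\le GDr_t$. The regret of OGD on a run $I$ is at most $\frac32GD\sqrt{|I|}\le\frac34GD(\eta|I|+1/\eta)$. Adding Lemma~\ref{lem:meta},
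\[
\sum_{t\in I}\big(f_t(\w_t)-f_t(\w)\big)\le GD\left[\frac{3L+3/4}{\eta}+\Big(\frac74\eta+\frac{2k}{n\eta}\Big)|I|\right].
\]
By \eqref{eq:abel} and $m\le n$, the left side of \eqref{eq:weighted} is at most
\[
GD\left[\frac{3L+3/4+2k}{\eta}+\frac74\eta m\right]\le GD\left[\frac{7L}{\eta}+2\eta m\right]\le16\,GD\sqrt{Lm}.
\]
For the discounted regret take $\omega_j=\lambda^{T_S-j}$, whose sum is at most $1/(1-\lambda)\le n$.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pflower}
We work with a game on $[0,1]$. Fix an eluder sequence $(\zeta_1,S_1),\dots,(\zeta_\kappa,S_\kappa)$, a number $\sigma\ge0$ and a deterministic algorithm. In each round the environment picks a context $\zeta_j$ and a sign $g\in\{-1,1\}$, and the loss is
\begin{equation}\label{eq:loss}
f^g(p)=-gp-\sigma p(1-p),\qquad p\in[0,1].
\end{equation}
A \emph{history} $h$ is a finite sequence of such choices. Let $X(h)$ be the $(1-1/m)$-discounted regret over all rounds of $h$ against the comparator $1$. Let $Y_i(h)$ be the $(1-1/n)$-discounted regret of group $S_i$, on its private clock, against the comparator $0$.

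\begin{lem}\label{lem:support}
Let $1\le m\le n$, $0<\beta\le\alpha\le1/100$, $0\le\sigma\le\alpha$ and $0<A\le m\alpha$. Put $Q=2\alpha/\beta$ and $T_0=\lceil nQ^{2\kappa}/\alpha\rceil$. Suppose that $X(h)\le A$ and $Y_i(h)\le n\beta$ for all $i$ and all histories of length at most $T_0$.
\begin{enumerate}
\item[(a)] If $\sigma=0$, then $A+18m\alpha\ge\kappa\log Q/(110\alpha)$.
\item[(b)] If $\kappa\ge2$, then $A+m\beta\ge(\kappa-1)\log Q/(110\alpha)$.
\end{enumerate}
\end{lem}

To reduce the theorem to this game, take $\w^0,\w^1\in\W$ at distance $D$ and let
\[
p(\w)=\langle\w-\w^0,\w^1-\w^0\rangle/D^2 .
\]
Since $D$ is the diameter, $p$ maps $\W$ onto $[0,1]$. The losses $-gGD\,p(\w)$ have gradient norm $G$, and equal \eqref{eq:loss} with $\sigma=0$, scaled by $GD$. So we may assume $GD=1$. If the algorithm is randomized, replace its decision on each fixed input sequence by the expected decision. This gives a deterministic algorithm. By Jensen's inequality, its regret against any fixed comparator is at most the expected regret of the original algorithm.

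Suppose the conclusion of the theorem fails, and set
\[
A=K_0\sqrt m,\qquad\alpha=K_0/\sqrt m,\qquad\beta=K_0/\sqrt n .
\]
Then $\beta\le\alpha\le1/100$, $A=m\alpha$ and $Q^2=4n/m$. Since $K_0\ge1/100$, we have $T_0\le\lceil100n^{3/2}(4n/m)^\kappa\rceil$. The regret bound for the group $\Z$ gives $X\le A$, and the bounds for the groups $S_i$ give $Y_i\le n\beta$. Lemma~\ref{lem:support}(a) now yields $19m\alpha^2\ge\kappa\log Q/110$, that is,
\[
K_0^2\ge\frac{\kappa\log(4n/m)}{4180}.
\]
This contradicts $K_0^2\le10^{-4}\kappa\log(4n/m)$.

\subsection{Proof of Theorem~\ref{thm:main}}
Let $k<\infty$. The upper bound is Theorem~\ref{thm:upper}. For the lower bound, apply Theorem~\ref{thm:lower} with $\kappa=k$ and $m=L\in[1,n]$. By \eqref{eq:L}, $K_0\ge\frac1{100}\sqrt{L/2}\ge\frac1{150}\sqrt L$.

Let $k=\infty$, so that $L=n$. The trivial bound $GD/(1-\lambda)$ gives $K(\CC,n)\le\sqrt n$. Theorem~\ref{thm:lower} with $m=n$ and $\kappa=\lceil n\rceil$ gives $K(\CC,n)\ge\sqrt n/100$.

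\subsection{Proof of Theorem~\ref{thm:sc}}
Strong convexity along a diameter gives $\mu D^2\le2GD$, so $\eta=\mu D/(4G)\le1/2$. If $k>n$, then by \eqref{eq:L} the trivial bound $GDn\le2G^2n/\mu$ is at most $3G^2L/\mu$. So assume $k\le n$, which implies $k\le L/\log2$.

In the notation of Lemma~\ref{lem:meta}, $\|\w_t-\vv_t\|\ge D|r_t|$. Hence
\[
f_t(\w_t)-f_t(\vv_t)\le GDr_t-\frac\mu2\|\w_t-\vv_t\|^2\le GD\big(r_t-\eta r_t^2\big).
\]
We apply Lemma~\ref{lem:meta}, add the regret of OGD, and use $1+\log|I|\le\log n+|I|/n$. The regret on a run $I$ is at most
\[
\frac{4G^2}{\mu}\Big(2L+\frac{2k|I|}{n}\Big)+\frac{G^2}{2\mu}\Big(L+\frac{|I|}{n}\Big).
\]
By \eqref{eq:abel}, the discounted regret is at most $(8.5L+8k+0.5)G^2/\mu\le21G^2L/\mu$.

For the converse, use \eqref{eq:loss} with $\sigma=1/100$. These losses are $0.02$-strongly convex and $1.01$-Lipschitz. As in Section~\ref{sec:pflower}, we may assume the algorithm is deterministic. Suppose its regret never exceeds $L/100$. Apply Lemma~\ref{lem:support}(b) with $\kappa=k$, $m=n$, $\alpha=1/100$, $A=L/100$ and $\beta=L/(100n)$, so that $Q=2n/L$. Together with \eqref{eq:L}, it gives
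\[
\frac L{50}\ge\frac{10}{11}(k-1)\log\frac{2n}{L}\ge\frac5{11}\,k\log\frac nL\ge\frac{5L}{22},
\]
which is false.

\subsection{Proof of Theorem~\ref{thm:static}}
Let $k<\infty$. Modify Algorithm~\ref{alg} by omitting both the creation step and the tax. Start with one expert for each $\eta\in\{2^{-j}:j\ge1\}$, with version space $\CC$, rate $\eta$, weight $\eta$, and OGD as in Theorem~\ref{thm:upper}. Split this expert and its descendants with $\eta^2$ in place of $\gamma$. By \eqref{eq:conserve} below, the total weight always equals $1$.

Follow the copies that contain $S$, as in the proof of Lemma~\ref{lem:meta}. This gives
\[
\eta\cdot\eta^{2k}(1-\eta^2)^{T_S}\prod_{j=1}^{T_S}(1+\eta r_{t_j})\le1,
\qquad\text{and so}\qquad
\sum_{j=1}^{T_S}r_{t_j}\le3\eta T_S+\frac{(2k+1)\log(1/\eta)}{\eta}.
\]
Let $x=\sqrt{k\log(2T_S)/T_S}$. If $x>1/2$, the trivial bound $GDT_S$ suffices. Otherwise choose $\eta\in(x/2,x]$. Then $1/\eta\le2T_S$, so the last sum is at most $9\sqrt{kT_S\log(2T_S)}$. Adding the regret of OGD proves the upper bound.

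Now let $k=\infty$, and suppose such an algorithm and function $R$ exist. As in Section~\ref{sec:pflower}, consider a deterministic algorithm for the losses \eqref{eq:loss} with $\sigma=0$ and $GD=1$. Fix an integer $m$ with $R(m)\le m/2-1$. For any $J$, take an eluder sequence of length $J$, and play $J$ phases of $m$ rounds, using context $\zeta_j$ throughout phase $j$.

Given the earlier phases, let $P(g)=\sum_{s=1}^mg_s(1/2-p_s)$ be the regret in phase $j$ against the comparator $1/2$, as a function of the signs $g\in\{-1,1\}^m$. The decision $p_s$ depends only on earlier signs, so $\sum_gP(g)=0$. By \eqref{eq:eluder}, group $S_j$ was never active before this phase. When all signs are $1$, its regret against the comparator $1$ is $P(1,\dots,1)+m/2\le R(m)$, so $P(1,\dots,1)\le-1$. Hence some $g$ has $P(g)\ge2^{-m}$, and we play it.

After $J$ phases the regret of $\Z$ is at least $J2^{-m}$. Thus $R(Jm)\ge J2^{-m}$ for every $J$, which contradicts the sublinearity of $R$.

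\subsection{Proof of Lemma~\ref{lem:meta}}
The key step is a bound on the total weight. For a vector $u$ and a set $E$ of indices, write $u(E)=\sum_{i\in E}u(i)$.

\begin{lem}\label{lem:mass}
Let $\gamma\in(0,1)$, let $(S_i)_{i\in\mathcal I}$ be a finite family of groups from $\CC$, with repetitions allowed, and let $E_t=\{i:z_t\in S_i\}$. Suppose the nonnegative vectors $u_0=0,u_1,\dots,u_T$ satisfy
\begin{equation}\label{eq:flow}
u_t(i)=u_{t-1}(i)\ \text{ for }i\notin E_t,\qquad u_t(E_t)\le(1-\gamma)\big(u_{t-1}(E_t)+1\big).
\end{equation}
If every eluder sequence with contexts in $\{z_1,\dots,z_T\}$ has length at most $k$, where $k\ge0$, then $\|u_T\|_1\le\gamma^{-k}-1$.
\end{lem}

\paragraph{Total weight.} By the choice of $\w_t$,
\begin{equation}\label{eq:conserve}
\sum_{e\text{ awake}}\eta_eu_er_{t,e}=0,
\end{equation}
so the factors $1+\eta_er_{t,e}\ge1/2$ preserve the total awake weight.

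To account for the splits, we assign groups to experts in hindsight. Let $T$ be the last round of $I$, and let $\mathcal I$ be the set of experts at the end of round $T$. For each $i\in\mathcal I$ choose any $S_i\in V_i$. Expert $i$ descends from an expert created in some round $\tau_i$. For $t<\tau_i$ put $u_t(i)=0$. For $t\ge\tau_i$, let $u_t(i)$ be the weight of the ancestor of $i$ at the end of round $t$, multiplied by all split factors ($\gamma$ or $1-\gamma$) on the path from that ancestor to $i$.

The two factors of a split sum to one. So the weight of an expert at the end of round $t$ is the sum of $u_t(i)$ over its descendants $i$, and a split changes no coordinate. From round $\tau_i$ on, the ancestor of $i$ is awake exactly when $z_t\in S_i$. Therefore coordinates outside $E_t$ do not change in round $t$. On $E_t$, creation adds a total of $1$, the update preserves the total by \eqref{eq:conserve}, and the tax multiplies it by $1-\gamma$. Thus \eqref{eq:flow} holds, and by Lemma~\ref{lem:mass} every weight at the end of round $T$ is at most $\gamma^{-k}=e^L$.

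\paragraph{Weight of one expert.} Consider the expert with rate $\eta$ created in the first round of $I$, and at each split follow the copy whose version space contains $S$. Up to time $T$ it is awake exactly on $I$, so its decisions are the $\vv_t$. In a round $t\in I$, its weight is multiplied by at least $(1-\gamma)^2(1+\eta r_t)$. In a round outside $I$, its weight is multiplied by $\gamma$ if it splits, and is unchanged otherwise.

Let $s_1<s_2<\cdots$ be the rounds outside $I$ in which it splits. Just before the split in round $s_j$, its version space contains a group $S'_j$ with $z_{s_j}\in S'_j$. In each earlier round $s_i$ we kept only groups that avoid $z_{s_i}$, so $z_{s_i}\notin S'_j$. The pairs $(z_{s_j},S'_j)$ form an eluder sequence, and so there are at most $k$ such rounds. Consequently
\[
\frac1{|\HH|}\,\gamma^k(1-\gamma)^{2|I|}\prod_{t\in I}(1+\eta r_t)\le\gamma^{-k}.
\]
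Take logarithms, and use $-\log(1-\gamma)=\log(1+k/n)\le k/n$ and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. Dividing by $\eta$ proves the lemma.

\subsection{Proof of Lemma~\ref{lem:support}}
Put $\ell=0$ in case (a) and $\ell=1$ in case (b). Note that $Q\ge2$ and $\ell<\kappa$.

\paragraph{Step 1: one scale for each context.} Let $b_j=4Q^j$ for $\ell<j\le\kappa$, and let $b_1=0$ in case (b). Define recursively
\[
c_j=b_j-\sum_{i<j:\ \zeta_j\in S_i}c_i .
\]
Since $\sum_{i<j}b_i\le b_j$, induction gives $0\le c_j\le b_j$, and so $\sum_jc_j\le8Q^\kappa$. By \eqref{eq:eluder}, $\sum_{i:\,\zeta_j\in S_i}c_i=b_j$ for every $j$. For $a\ge0$ and $0\le t\le T_0$, define
\[
F(a,h)=aX(h)+\sum_{i=1}^\kappa c_iY_i(h),\qquad\psi_t(a)=\max_{|h|\le t}F(a,h).
\]
The maximum is over finitely many histories, including the empty one. Hence $\psi_t(a)$ is nonnegative and nondecreasing in $t$. As a function of $a$ it is convex, with all slopes at most $A$.

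\paragraph{Step 2: an almost stationary time.} Let $\theta=50\alpha\le1/2$ and $\rho=(1+\theta)/(1-\theta)$. On $[0,1/2]$ we have $2\theta\le\log\rho\le(2\log3)\theta$, so $100\alpha\le\log\rho\le110\alpha$. Put
\[
M=\left\lfloor\frac{(\kappa-\ell)\log Q}{\log\rho}\right\rfloor,\qquad a_s=Q^\ell\rho^s,\qquad a_s^\pm=(1\pm\theta)a_s\qquad(s=0,\dots,M).
\]
Since $a_s^+=a_{s+1}^-$, these numbers form a grid with
\[
2M+3\le3+\frac{\kappa\log Q}{50\alpha}\le\frac{Q^\kappa}{10\alpha}
\]
points. Each grid point $a$ is at most $2Q^\kappa$, so $\psi_t(a)\le2Q^\kappa A+8Q^\kappa n\beta\le10n\alpha Q^\kappa$. The sum of $\psi_t$ over the grid therefore lies between $0$ and $nQ^{2\kappa}\le\alpha T_0$. Hence there is a time $t<T_0$ with $\psi_{t+1}(a)\le\psi_t(a)+\alpha$ at every grid point. Fix this $t$, and write $\psi=\psi_t$.

\paragraph{Step 3: one more round.} Extend a history $h$ with $|h|\le t$ by the context $\zeta_j$ and the sign $g$. Let $p$ be the decision of the algorithm in that round, which does not depend on $g$. The regret of this round is $g(1-p)-\sigma p(1-p)$ against $1$, and $-gp-\sigma p(1-p)$ against $0$. Discounting subtracts $X(h)/m$ from $X$, and $Y_i(h)/n\le\beta$ from each $Y_i$ with $\zeta_j\in S_i$. The other $Y_i$ do not change. By Step~2, every grid point $a$ satisfies
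\begin{equation}\label{eq:step}
\psi(a)+\alpha\ \ge\ F(a,h)-\frac{aX(h)}{m}-b_j\beta+g\big(a-(a+b_j)p\big)-\sigma(a+b_j)p(1-p).
\end{equation}

\paragraph{Step 4: the slope grows at each $a_s$.} Let $a=a_s$ and $a^\pm=a_s^\pm$. Since $Q^\ell\le a\le Q^\kappa$, there is $j\in\{\ell+1,\dots,\kappa\}$ with $Q^{j-1}\le a\le Q^j$. Then $b=b_j$ satisfies $b\ge4a$ and $b\beta\le8\alpha a$. Let $h$ attain $\psi(a)$, and let $p$ be the decision after $h$ in context $\zeta_j$.

Apply \eqref{eq:step} at $a$ with $g=-1$. Using $X(h)/m\le\alpha$, $\sigma\le\alpha$ and $a\ge1$, we get $(1-\alpha)(a+b)p\le(1+10\alpha)a$. Hence
\[
(a+b)p\le\tfrac54a\qquad\text{and}\qquad p\le\tfrac14 .
\]
Next apply \eqref{eq:step}, with the same $h$ and $j$, at $a^+$ with $g=1$ and at $a^-$ with $g=-1$. Since $F$ is affine in $a$, the sum of the two inequalities gives
\begin{align*}
\psi(a^+)+\psi(a^-)-2\psi(a)&\ge2\theta a(1-p)-2\alpha-2\alpha a-2b\beta-2\sigma(a+b)p\\
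&\ge(75-2-2-16-2.5)\,\alpha a\ \ge\ \theta a .
\end{align*}
So the slope of the chord of $\psi$ over $[a,a^+]$ exceeds that over $[a^-,a]$ by at least $1$.

\paragraph{Step 5: comparing the two ends.} The intervals $[a_s^-,a_s^+]$ are consecutive and $\psi$ is convex. Hence the last chord slope exceeds the first by at least $M+1$. The last is at most $A$. The first is at least $X(h_0)$, where $h_0$ attains $\psi(a_0^-)$. Therefore
\begin{equation}\label{eq:ends}
A-X(h_0)\ge M+1\ge\frac{(\kappa-\ell)\log Q}{110\alpha}.
\end{equation}
It remains to bound $X(h_0)$ from below. Apply \eqref{eq:step} with $h=h_0$, $j=1$ and $a=a_0^-\ge Q^\ell/2$.

In case (a) we have $\sigma=0$ and $b_1\beta=8\alpha$. Averaging over $g=\pm1$ gives $X(h_0)\ge-9m\alpha/a\ge-18m\alpha$.

In case (b) we have $b_1=0$. For $g=1$, the last two terms of \eqref{eq:step} add up to $a(1-p)(1-\sigma p)\ge0$. So $X(h_0)\ge-m\alpha/a\ge-2m\alpha/Q=-m\beta$.

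Substituting these bounds into \eqref{eq:ends} proves the lemma.

\subsection{Proof of Lemma~\ref{lem:mass}}
We use strong induction on $T$, for all $k$ at once. If all the sets $E_t$ are empty, and in particular if $T=0$, then $u_T=0$ and the claim holds. Otherwise $k\ge1$.

We first write \eqref{eq:flow} as a linear recursion. Put $q_t(i)=u_t(i)/[(1-\gamma)(u_{t-1}(E_t)+1)]$ for $i\in E_t$, and $q_t(i)=0$ otherwise. Then $q_t\ge0$, $\|q_t\|_1\le1$, and
\begin{equation}\label{eq:linear}
u_t=P_tu_{t-1}+(1-\gamma)q_t,\qquad
(P_tv)(i)=\begin{cases}v(i),&i\notin E_t,\\(1-\gamma)\,v(E_t)\,q_t(i),&i\in E_t.\end{cases}
\end{equation}
Each $P_t$ is linear, preserves nonnegativity, and does not increase the total of a nonnegative vector.

Call an index \emph{used} if it lies in some $E_t$. Each used index $i$ has a last round $t$ with $i\in E_t$. Let $s$ be the earliest of these last rounds, attained by the index $i_0$. By linearity,
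\begin{equation}\label{eq:three}
u_T=P_T\cdots P_s\,u_{s-1}+(1-\gamma)P_T\cdots P_{s+1}\,q_s+u',
\end{equation}
where $u'$ is the result of running \eqref{eq:linear} from the zero vector over rounds $s+1,\dots,T$. We bound the total of each term.

For the first term, $u_{s-1}$ is supported on used indices, and each of these lies in $E_t$ for some $t\ge s$. A unit mass on such an index stays in place until the first such round. In that round its total drops to at most $1-\gamma$, and afterwards it never increases. By the induction hypothesis, the first term has total at most $(1-\gamma)(\gamma^{-k}-1)$.

The second term has total at most $1-\gamma$.

For the third term, $S_{i_0}$ contains $z_s$ but none of $z_{s+1},\dots,z_T$. Appending $(z_s,S_{i_0})$ to an eluder sequence with contexts in $\{z_{s+1},\dots,z_T\}$ gives a longer eluder sequence. So such sequences have length at most $k-1$. The process defining $u'$ satisfies \eqref{eq:flow}, and the induction hypothesis gives $\|u'\|_1\le\gamma^{-(k-1)}-1$.

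Adding the three bounds in \eqref{eq:three},
\[
\|u_T\|_1\le(1-\gamma)\gamma^{-k}+\gamma^{-(k-1)}-1=\gamma^{-k}-1 .
\]

\subsection{Omitted Details}\label{sec:ext}
The usual telescoping argument shows that OGD with constant step size $\eta D/G$ has regret at most $\frac12GD(1/\eta+\eta\ell)$ on any $\ell$ consecutive rounds of its own.

\paragraph{Partitions with a known discount factor.} Use one such OGD for each of the $N$ parts. The regret on a run $I$ of any group, including $\Z$, is at most $\frac12GD(N/\eta+\eta|I|)$. With $\eta=\sqrt{N/n}$, inequality \eqref{eq:abel} gives discounted regret at most $GD\sqrt{Nn}$.

\paragraph{An efficient variant for $N$ groups.} Keep one permanent expert for each pair $(S,\eta)\in\CC\times\HH$, with version space $\{S\}$ and initial weight $0$. It runs OGD with step size $\eta D/G$ on the active rounds of $S$. Replace the split and creation steps by adding $1/(N|\HH|)$ to each awake weight. Then \eqref{eq:flow} holds directly. An expert has weight at least $1/(N|\HH|)$ in the first round of any run, and it never splits. So Lemma~\ref{lem:meta} holds for the decisions of the expert $(S,\eta)$, with $L+\log N$ in place of $2L$. The proof of Theorem~\ref{thm:upper} then gives its bounds with $L+\log N$ in place of $L$.

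\paragraph{Classes that do not contain $\Z$.} Let $k'\ge1$ be the supremum of the lengths of eluder sequences whose contexts all lie in one group, and define $L'$ from $k'$. Then
\[
\sqrt{L'}/150\le K(\CC,n)\le16\sqrt{k'L'} .
\]
In particular, $K(\CC,n)=o(\sqrt n)$ exactly when $k'<\infty$.

The lower bound holds because the proof of Theorem~\ref{thm:lower} uses $\Z$ only as a group that contains every $\zeta_j$. For the upper bound, let $k'<\infty$ and well-order $\CC$. Label each context by the first group that contains it, ignoring contexts that lie in no group. The contexts with a common label form a cell. The restriction of $\CC$ to a cell satisfies Assumption~\ref{a:pop} and has eluder dimension at most $k'$. Run a separate copy of Algorithm~\ref{alg} on each cell.

Given a group $S$, pick one of its contexts from each of finitely many cells that it meets. Listed with their labels in decreasing order of label, these contexts form an eluder sequence inside $S$. So $S$ meets at most $k'$ cells. Summing \eqref{eq:weighted} over these cells and applying the Cauchy--Schwarz inequality gives the upper bound.

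\section{Conclusion}\label{sec:con}
We have determined the price of aggregating experts that forget on different clocks and at unknown rates. For every class of groups containing the whole population, the optimal uniform discounted regret is of order $\sqrt{k\log(1+n/k)/(1-\lambda)}$, where $k$ is the eluder dimension. The same dimension gives the optimal rate for strongly convex losses, and decides when undiscounted group regret can be bounded independently of the horizon. Two questions remain open. One is whether $O(\sqrt{kn})$ is attainable for every class when the losses are convex and $\lambda=1-1/n$ is known. The other is whether the guarantee for infinite classes can be achieved efficiently with an optimization oracle.

\end{document}
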